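\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\ex}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\calS}{\mathcal S}
\newcommand{\PY}{\mathcal P_Y}
\newcommand{\x}{\boldsymbol x}
\newcommand{\MODL}{\textsc{MODL}}

\title{Additive Causal Bandits without Optimal Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malek, Aglietti and Chiappa (2023) state a gap-dependent bound on the expected number of samples needed to find a near-optimal intervention when the causal graph is unknown and the outcome is additive. We give a short, elementary proof of this bound in corrected form. A correction is needed: we show that the published algorithm is not PAC, and that no algorithm can avoid an extra term linear in the number of values. With that term and a modified algorithm, we obtain the bound up to a universal constant. It has the same gaps and the same logarithm, holds in expectation, and covers both a known and an unknown number of parents. We recover the published constant $16/3$ when the failure probability is sufficiently small, but not in general. The proof replaces least squares and optimal design by a Hadamard matrix and a counting argument.
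\end{abstract}

\section{Introduction}
How many trials does it take to tune every dial of a machine when only its total output can be measured? Does it matter that we do not know which dials are connected? These are questions about \emph{causal bandits}, introduced by \citet{lattimore2016}, in which a learner intervenes on variables $X_1,\dots,X_K$ in order to maximize the mean of an outcome $Y$.

\citet{malek2023} considered an unknown causal graph and an outcome that is additive in its parents. They noticed that intervening on all variables at once makes the graph irrelevant, and they proposed an algorithm, \MODL{}, that discards values of each variable in phases. Their main result (Theorem~4.4) asserts that \MODL{} is $(\epsilon,\delta)$-PAC and that its number of samples $T$ satisfies
\begin{equation}\label{eq:published}
\ex[T]\le\frac{16}{3}\,\sigma^2H\Lambda,\qquad
H=\sum_{k=1}^K\sum_{i=1}^{M_k}\frac{1}{(\Delta_{\min}\vee\Delta_k^i\vee\frac{\epsilon}{K})^2},\qquad
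\Lambda=\log\frac{\log(BK/\epsilon)}{\delta},
\end{equation}
in the notation of Section~\ref{sec:problem}. Their argument embeds the problem in a linear bandit, estimates by least squares with a singular covariance matrix, and approximates an optimal design. We know of no other proof.

The difficulty in \eqref{eq:published} is that $\Lambda$ leaves no room for a union bound over the values or over the variables. The published argument applies a confidence bound for a single comparison to all comparisons at once. In Section~\ref{sec:problem}, we show that \MODL{} is in fact not PAC, and that every algorithm needs an additional term of order $d=\sum_kM_k$. Both the algorithm and the bound therefore have to change.

Our proof rests on two observations. The first, based on the classical weighing design of Section~\ref{sec:weighing}, is that measuring the variables together gives the $k$th largest of them $k$ times the precision. The union bound over variables then becomes a geometric series. The second is that, if we keep resampling the empirically best values, an inaccurate average can be in the lead only once, because leading causes it to be updated. At a random time the leaders are therefore accurate, and no union bound over values is needed. In Section~\ref{sec:algorithm}, we combine these with the elimination and stopping rules of \MODL{} to obtain an $(\epsilon,\delta)$-PAC algorithm with
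\[
\ex[T]\le C\,(\sigma^2H\Lambda+d)
\]
for a universal constant $C$. Apart from the two forced repairs, we fall short of \eqref{eq:published} only in the value of $C$. A separate short argument gives \eqref{eq:published} exactly as written for all sufficiently small $\delta$.

\section{Additive Causal Bandits and the Published Bound}\label{sec:problem}
This section fixes the model and explains which parts of the published theorem cannot be kept.

\textbf{Notation.}
Subscripts $k$ index variables, superscripts $i,j$ index their values, and $[n]=\{1,\dots,n\}$. A random variable $\xi$ is \emph{$v$-sub-Gaussian} if $\ex[e^{\lambda\xi}]\le e^{\lambda^2v/2}$ for all real $\lambda$. Chernoff's bound then gives $\prob(\xi>z)\le e^{-z^2/(2v)}$ for $z>0$.

\subsection{Problem Formulation}
The variable $X_k$ takes values in $[M_k]$, where $M_k\ge2$, and $Y$ has $\PY\ge1$ parents. In each round the learner may set any of $X_1,\dots,X_K$, and it then observes $Y$.

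\begin{assumption}[Additive Outcome]
We have $Y=\sum_kf_k(X_k)+\eta$, where $f_k=0$ unless $X_k$ is a parent of $Y$. The noise $\eta$ is $\sigma^2$-sub-Gaussian, i.i.d.\ across rounds, and unaffected by interventions.
\end{assumption}

Put $\theta_k^i=f_k(i)-f_k(1)$, fix a maximizer $i_k^*$ of $f_k$, and define the gaps $\Delta_k^i=\theta_k^{i_k^*}-\theta_k^i$. The learner knows $\sigma>0$ and an upper bound $B$ on the gaps. No intervention has mean outcome above $\sum_kf_k(i_k^*)$, and the \emph{global intervention} that sets $(X_1,\dots,X_K)=\x$ misses this value by $\sum_k\Delta_k^{x_k}$. An algorithm returning $\hat\x$ is thus $(\epsilon,\delta)$-PAC if $\sum_k\Delta_k^{\hat x_k}\le\epsilon$ with probability at least $1-\delta$. We assume $\epsilon\le BK$, since otherwise every $\hat\x$ will do. When comparing with \eqref{eq:published} we take $BK\ge3\epsilon$, so that $\Lambda$ is positive for all $\delta\in(0,1)$.

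If the learner is told $\PY$, let $P=\PY$ and let $\Delta_{\min}$ be the least $\Delta_k^i$ with $X_k$ a parent and $i\ne i_k^*$. Otherwise let $P=K$ and $\Delta_{\min}=0$. (The published minimum also ranges over $i=i_k^*$, which makes it zero. We use the intended definition, which gives the stronger theorem.) Finally, write
\[
D_k^i=\Delta_{\min}\vee\Delta_k^i\vee\frac\epsilon K\in\Big[\frac\epsilon K,B\Big],
\qquad\text{so that}\qquad H=\sum_{k,i}(D_k^i)^{-2}.
\]

\subsection{The Published Statement Needs Two Repairs}
In each phase, \MODL{} may play any sequence of actions that is balanced in every coordinate. This is too permissive: alternating between $(1,1)$ and $(2,2)$ is balanced, yet cannot tell $f_1$ from $f_2$. A better choice of balanced sequence would not save the theorem, which already fails for one variable.

\begin{proposition}\label{prop:false}
Let $K=1$, $\epsilon=1$ and $B=4$.
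\begin{enumerate}
\item[(a)] For each $\delta\in(0,1)$, there are instances on which the failure probability of \MODL{} tends to $1$ as $d\to\infty$.
\item[(b)] For every $\sigma>0$ and $d\ge4$, every $(\epsilon,1/4)$-PAC algorithm has $\ex[T]\ge d/16$ on some instance. Hence no algorithm satisfies \eqref{eq:published} for all $\sigma$.
\end{enumerate}
\end{proposition}

Full proofs of all numbered statements are in Appendix~\ref{app:proofs}.

\section{Pure Exploration by Weighing}\label{sec:weighing}
This section shows how to read individual effects from observations of their sum. The problem has been studied in several forms. \citet{zimmert2018} ran one elimination procedure per factor of a product action set in order to bound regret, and \citet{maiti2026} studied worst-case PAC sample complexity for multi-task and other structured action sets. Closest to us, \citet{rejwan2020} combined elimination with Hadamard matrices for top-$k$ selection from summed rewards. Their bound has the number of arms inside the logarithm. We use the same device, which goes back to the weighing designs of \citet{hotelling1944}.

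\begin{lemma}\label{lem:weigh}
Suppose that each of $r$ variables $X_k$ requests one value $i_k$, and let $N>r$ be a power of two. From $N$ global interventions we can compute, for each of these variables, a \emph{reading} $\theta_k^{i_k}+\xi_k$, where $\xi_k$ is $(4\sigma^2/N)$-sub-Gaussian conditionally on the past.
\end{lemma}

We call these $N$ samples a \emph{weighing}. Each variable switches between its requested value and the value $1$ according to its own sign pattern, and orthogonality cancels the other variables. The errors of different variables need not be independent.

\section{Marginal Elimination with Resampled Leaders}\label{sec:algorithm}
We use the parameters
\[
L=1+\Big\lceil\log_2\frac{BK}{\epsilon}\Big\rceil,\qquad
a=\log\frac{96L^2}{\delta},\qquad
q=3e^{-a}=\frac{\delta}{32L^2},\qquad
\gamma_\ell=2^{-\ell}\sigma\sqrt{8a}\quad(\ell=0,1,\dots).
\]
Phase $\ell$ starts with a set $\calS_k\subseteq[M_k]$ of surviving values for each variable. A variable, together with its surviving values, is \emph{active} if $s_k=|\calS_k|\ge2$.

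\textbf{Resampling the Leaders.}
Each active variable keeps, for each of its surviving values, the average of the readings taken in the current phase. Its \emph{leaders} are the two values with the largest averages, with ties broken by index. The variable proceeds as follows.
\begin{enumerate}
\item Request each value in $\calS_k$ once.
\item Perform $s_k$ \emph{steps}. In each step, determine the two leaders and request each of them once more.
\item Choose one of the $s_k$ steps uniformly at random. Report the averages $(\hat\theta_k^i)_{i\in\calS_k}$ and the leaders as they stood at the start of that step.
\end{enumerate}
This makes exactly $3s_k$ requests. The $n$th requests of all variables are answered by a single weighing. If there are $r_n$ of them, its size $N_n$ is the power of two with $4^\ell r_n<N_n\le2\cdot4^\ell r_n$. We call an active value \emph{accurate} if $|\hat\theta_k^i-\theta_k^i|\le\gamma_\ell$.

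\begin{lemma}\label{lem:leaders}
Phase $\ell$ uses at most $6\cdot4^\ell$ samples per active value. Conditionally on the earlier phases, each of the following events has probability at least $1-q$:
\begin{enumerate}
\item[(a)] given one active value of each active variable, chosen in advance, all of these values are accurate;
\item[(b)] both reported leaders of every active variable are accurate.
\end{enumerate}
\end{lemma}

Part (b) is where the union bound over values disappears. The expected number of inaccurate averages that ever occur is a small fraction of $s_k$, and each of them can lead in at most one of the $s_k$ steps.

We have not seen this lemma elsewhere, but its ingredients have precedents. Counting inaccurate arms in expectation is the idea behind median elimination \citep{evendar2006}, which \citet{karnin2013} call in every phase to obtain a gap-dependent bound for $K=1$. Sampling two contenders at a time is familiar from LUCB \citep{kalyanakrishnan2012}, and recommending an arm from a uniformly random round appears in \citet{bubeck2009}.

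\subsection{Deriving the Elimination Rule}\label{sec:rule}
Let $\hat x_k$ be the first reported leader. Following \citet{malek2023}, we keep the values whose empirical gap is small: $i$ survives if $\hat\theta_k^{\hat x_k}-\hat\theta_k^i\le2\gamma_\ell$. Suppose that $i_k^*$ is active, and that it and both leaders are accurate. Four facts follow.
\begin{enumerate}
\item[(E1)] \emph{The value $i_k^*$ survives, and $\Delta_k^{\hat x_k}\le2\gamma_\ell$.} Both follow from $0\le\hat\theta_k^{\hat x_k}-\hat\theta_k^{i_k^*}\le2\gamma_\ell-\Delta_k^{\hat x_k}$.
\item[(E2)] \emph{An accurate survivor $i$ has $\Delta_k^i\le4\gamma_\ell$.} Indeed, $\Delta_k^i-2\gamma_\ell\le\hat\theta_k^{i_k^*}-\hat\theta_k^i\le\hat\theta_k^{\hat x_k}-\hat\theta_k^i\le2\gamma_\ell$.
\item[(E3)] \emph{A non-parent keeps at least two values.} The estimates of both its leaders lie in $[-\gamma_\ell,\gamma_\ell]$.
\item[(E4)] \emph{If $4\gamma_\ell<\Delta_{\min}$, a parent keeps only $i_k^*$.} Otherwise both leaders survive, and one of them differs from $i_k^*$, contradicting (E2).
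\end{enumerate}

\subsection{The Algorithm and Its Sample Complexity}
For $z>0$, let $\ell(z)$ be the least $\ell\ge0$ with $4\gamma_\ell<z$. Either $\ell(z)=0$ or $8\gamma_{\ell(z)}\ge z$, so
\begin{equation}\label{eq:level}
4^{\ell(z)}\le1+512\,\sigma^2a/z^2.
\end{equation}
A \emph{run}, given in Algorithm~\ref{alg:run}, goes through the phases from $\ell(B)$ to $\ell(\epsilon/K)$. There are at most $L$ of these.

\begin{algorithm}[ht]
\caption{One run of marginal elimination}\label{alg:run}
\begin{algorithmic}
\STATE $\calS_k\leftarrow[M_k]$ for all $k$
\FOR{$\ell=\ell(B),\dots,\ell(\epsilon/K)$}
\STATE Obtain $\hat\theta_k$ for all active variables by resampling the leaders
\FOR{each active variable $X_k$}
\STATE $\hat x_k\leftarrow$ its first reported leader
\STATE $\calS_k\leftarrow\{i\in\calS_k:\hat\theta_k^{\hat x_k}-\hat\theta_k^i\le2\gamma_\ell\}$
\ENDFOR
\STATE \textbf{if} at least $P$ of the sets $\calS_k$ are singletons \textbf{then} break
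\ENDFOR
\STATE Return $\hat\x$
\end{algorithmic}
\end{algorithm}

A run that loses an optimal value may go on to be very expensive, which matters for a bound in expectation. We handle this by restarting, a standard remedy for randomized algorithms \citep{luby1993}; see \citet{chen2015} for a related conversion in bandits. The \emph{full algorithm} performs independent runs $j=1,2,\dots$ and returns the output of the first one to finish. It abandons run $j$ when that run is about to exceed
\[
b_j=2d\cdot4^{\ell(B)+j}
\]
samples.

\begin{theorem}\label{thm:main}
For all $0<\epsilon\le BK$ and $\delta\in(0,1)$, whether or not $\PY$ is provided, the full algorithm is $(\epsilon,\delta)$-PAC and
\[
\ex[T]\le1344\Big(d+512\,\sigma^2H\log\frac{96L^2}{\delta}\Big).
\]
In particular, if $BK\ge3\epsilon$, then $\ex[T]\le C(\sigma^2H\Lambda+d)$ for a universal constant $C$.
\end{theorem}

Correctness comes from (E1) and (E3). For the cost, (E2) and (E4) show that a value can stay active beyond phase $\ell(D_k^i)$ only by being inaccurate in one phase after another.

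\textbf{Recovering the Constant $16/3$.}
When $\delta$ is small compared with the other inputs, union bounds are cheap. It is then enough to apply successive elimination \citep{evendar2006} to each variable, with the stopping rule above.

\begin{proposition}\label{prop:constant}
There is a $\delta_0>0$, depending only on $d,K,\sigma,B,\epsilon$, such that for $\delta\le\delta_0$ successive elimination is $(\epsilon,\delta)$-PAC with $\ex[T]\le\frac{16}{3}\sigma^2H\log(1/\delta)$. For $BK\ge3\epsilon$, this implies \eqref{eq:published}.
\end{proposition}

\section{Discussion}
The proof of Theorem~\ref{thm:main} consists of two lemmas, four one-line facts about elimination, and a sum over phases. Its only probabilistic tools are the inequalities of Chernoff and Markov. It needs no linear-bandit embedding, pseudoinverse, matrix inequality or design problem, and it calls no best-arm algorithm as a subroutine. It also treats two matters that the published argument leaves out: the validity of many comparisons at once, and the cost incurred when a confidence bound fails.

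Our constant is large, and we have not tried to reduce it. We do not know whether $\frac{16}{3}\sigma^2H\Lambda+O(d)$ can be achieved for all $\delta$. For $K=1$, longer arguments give much better worst-case constants \citep{hassidim2020} and a finer dependence on the gaps \citep{chen2015,aronow2026}. It would be interesting to extend either improvement to additive outcomes.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{The Main Theorem}

\begin{proof}[Proof of Lemma~\ref{lem:weigh}]
Starting from the matrix $(1)$ and repeating $A\mapsto\left(\begin{smallmatrix}A&A\\A&-A\end{smallmatrix}\right)$ gives an $N\times N$ sign matrix with orthogonal columns, the first of which is all ones. Assign a different one of the other columns, $h_k$, to each requesting variable. In sample $t\in[N]$, set $X_k=i_k$ if $X_k$ is requesting and $h_k^t=1$, and set $X_k=1$ otherwise. The outcome is
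\[
y^t=c+\tfrac12\sum_{k\text{ requesting}}h_k^t\,\theta_k^{i_k}+\eta^t,
\]
where $c$ does not depend on $t$. By orthogonality, $\frac2N\sum_th_k^ty^t=\theta_k^{i_k}+\frac2N\sum_th_k^t\eta^t$. The last term is $(4\sigma^2/N)$-sub-Gaussian given the past.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leaders}]
Condition on the earlier phases, and number the active variables so that $s_1\ge s_2\ge\cdots$. The number of samples is $\sum_nN_n\le2\cdot4^\ell\sum_nr_n=6\cdot4^\ell\sum_ks_k$.

Whenever variable $k$ makes a request, so do variables $1,\dots,k-1$. Its weighings therefore have size greater than $4^\ell k$. By Lemma~\ref{lem:weigh}, the error $\xi^n$ of its $n$th reading is conditionally $v$-sub-Gaussian with
\[
v=\frac{4\sigma^2}{4^\ell k}=\frac{\gamma_\ell^2}{2ak}.
\]
For this variable, call a pair $(i,m)$ \emph{bad} if value $i$ is read at least $m$ times and the average of its first $m$ readings differs from $\theta_k^i$ by more than $\gamma_\ell$. Let $I^n$ indicate that request $n$ is among the first $m$ requests for $i$. Since $I^n$ is determined before the $n$th weighing, successive conditioning gives $\ex\exp\sum_nI^n(\lambda\xi^n-\lambda^2v/2)\le1$. As $\sum_nI^n\le m$, the sum $\sum_nI^n\xi^n$ is $mv$-sub-Gaussian, and so
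\[
\prob\big((i,m)\text{ is bad}\big)\le2e^{-m\gamma_\ell^2/(2v)}=2e^{-akm}.
\]
Thus each value of variable $k$ belongs, in expectation, to at most $q_k=2\sum_{m\ge1}e^{-akm}$ bad pairs. Using $km\ge k+m-1$ and $e^{-a}\le1/96$,
\[
\sum_kq_k\le\frac{2e^{-a}}{(1-e^{-a})^2}\le q.
\]
An inaccurate value belongs to a bad pair, which proves (a).

For (b), say that a bad pair $(i,m)$ \emph{spoils} a step if, at the start of that step, $i$ is a leader and has exactly $m$ readings. The step reads $i$ again, so each bad pair spoils at most one step. The expected number of spoiled steps of variable $k$ is therefore at most $s_kq_k$. The reported step is uniform among $s_k$ steps and independent of the readings, so it is spoiled with probability at most $q_k$. Summing over $k$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We view each abandoned run as the beginning of a complete run, and first analyze a complete run. Let $\tau$ be its number of samples. Let $G$ be the event that, in each of its phases, all reported leaders and all active $i_k^*$ are accurate. By Lemma~\ref{lem:leaders},
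\[
\prob(G^c)\le2qL=\frac{\delta}{16L}
\qquad\text{and}\qquad
\tau\le6d\sum_{m=0}^{L-1}4^{\ell(B)+m}<b_L.
\]
In particular, the full algorithm makes at most $L$ runs.

\emph{Correctness.}
On $G$, (E1) and induction show that no $i_k^*$ is ever removed, so (E1)--(E4) apply in every phase. A variable whose set is a singleton has $\hat x_k=i_k^*$, and it is a parent by (E3). If the run breaks, there are at least $P\ge\PY$ such variables, so $\hat\x$ is optimal. Otherwise the run completes phase $\ell(\epsilon/K)$, and (E1) gives $\Delta_k^{\hat x_k}<\epsilon/K$ for all $k$. The event $G$ holds for all $L$ runs with probability at least $1-\delta/16$, so the full algorithm is $(\epsilon,\delta)$-PAC.

\emph{Cost of one run.}
Fix $k$ and $i$, and put $D=D_k^i$, so that $\ell(D)\ge\ell(B)$. Suppose that $G$ holds and that this value is active in phase $\ell(D)+m$ for some $m\ge1$. Then phase $\ell(D)$ was not the last. This excludes $D=\epsilon/K$ and, by (E4), also $D=\Delta_{\min}$. Hence $\Delta_k^i=D>4\gamma_{\ell(D)}$. By (E2), the value was inaccurate in each of the phases $\ell(D),\dots,\ell(D)+m-1$, which by Lemma~\ref{lem:leaders}(a) has probability at most $q^m$. Writing $W=\sum_{k,i}4^{\ell(D_k^i)}$ and using $4q\le1/8$, we obtain
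\[
\ex[\tau\mathbf 1_G]\le6W\Big(\sum_{m\le0}4^m+\sum_{m\ge1}(4q)^m\Big)\le6W\Big(\frac43+\frac17\Big)\le9W.
\]

\emph{Restarts.}
By Markov's inequality, a run with a budget of at least $144W$ is abandoned with probability at most $\prob(G^c)+9/144\le1/8$. Let $b$ be the first budget this large. The budgets grow by a factor of four and $b_1\le8W$, so $b<576W$. As the runs are independent,
\[
\ex[T]\le b\Big(\sum_{m\le0}4^m+\sum_{m\ge1}4^m8^{-m}\Big)=\frac73\,b\le1344\,W.
\]
By \eqref{eq:level}, $W\le d+512\sigma^2aH$, which is the stated bound. Finally, if $BK\ge3\epsilon$, then $L\le4\log(BK/\epsilon)$, so $a\le2\Lambda+8$. Since $\Lambda\ge\log\log3>0$, this is at most a universal multiple of $\Lambda$.
\end{proof}

\subsection{The Counterexamples and the Constant}
Neither of the following arguments is used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:false}]
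Let $f_1$ equal $2$ at one value and $0$ at the other $d-1$, so that only that value is $\epsilon$-optimal. Let $X_1=1$ in the absence of an intervention.

(a) Take Gaussian noise of variance $\sigma^2$. The first phase of \MODL{} spreads $\lceil cd\rceil$ samples evenly over the values. It then removes every value whose least-squares estimate trails the largest by at least a threshold. Neither $c$ nor the threshold depends on $d$, and $c$ is a positive multiple of $\sigma^2$. Fix $\sigma$ so that $c\ge1$. The estimates are then independent sample means, each based on between $1$ and $c+2$ samples. As $d\to\infty$, the largest estimate among the suboptimal values tends to infinity in probability, while the estimate of the optimal value stays bounded in probability. The optimal value is therefore removed with probability tending to $1$.

(b) Take $\eta=0$, which is $\sigma^2$-sub-Gaussian for every $\sigma$, and place the optimal value uniformly at random. The learner sees only zeros until it tries that value. The probability that it answers correctly using at most $d/4$ samples is thus at most $(d/4+1)/d\le1/2$. It must be correct with probability at least $3/4$, so $\prob(T>d/4)\ge1/4$. Hence $\ex[T]\ge d/16$ for some placement. The right-hand side of \eqref{eq:published}, on the other hand, tends to $0$ with $\sigma$.
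\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constant}]
Put $\beta=\frac{21}{20}\log(1/\delta)$, $w_n=2\sigma\sqrt{\beta/n}$ and $R=\lceil4\sigma^2\beta K^2/\epsilon^2\rceil$. In sweep $n=1,\dots,R$, sample each surviving value once, with all other variables set to $1$. Then remove each value whose average trails the best surviving average of its variable by more than $w_n$. Stop after sweep $R$, or as soon as $P$ variables have one value left, and return the surviving values with the best averages.

Imagine that the samples of every value are drawn in advance. The error in a difference of two $n$-sample averages is $(2\sigma^2/n)$-sub-Gaussian. Hence all such errors with $n\le R$ are at most $w_n$, except with probability $d^2Re^{-\beta}$, which is at most $\delta$ for small $\delta$. On this event no value with zero gap is removed. In particular, non-parents lose no values, so an early stop returns an optimal action. After sweep $R$, every returned value has gap at most $w_R\le\epsilon/K$. The algorithm is therefore $(\epsilon,\delta)$-PAC.

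For the cost, let $n(z)=\lceil5\sigma^2\beta/z^2\rceil$, so that $w_{n(z)}<0.9z$. Consider a value with $\Delta_k^i=D_k^i$. After $n(D_k^i)$ samples each, its average trails that of $i_k^*$ by at least $0.9D_k^i$, except with probability $e^{-\beta/80}$. So, except with probability $\delta+de^{-\beta/80}$, every such value is sampled at most $n(D_k^i)$ times. The same bound then holds for all other values. If $D_k^i=\epsilon/K$, this is because $R\le n(\epsilon/K)$. If $D_k^i=\Delta_{\min}$, it is because every parent is down to one value by sweep $n(\Delta_{\min})$, unless the algorithm has already stopped. Since $T\le dR$ always,
\[
\ex[T]\le\frac{21}{4}\sigma^2H\log\frac1\delta+d+dR\big(\delta+de^{-\beta/80}\big).
\]
The last term tends to $0$ as $\delta\to0$. The claim follows from $21/4<16/3$ and $H\ge d/B^2$.
\end{proof}

\end{document}
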